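# Personalized Federated Graph Learning with O(1/T) Per-Client Convergence on Every Sparse Graph Against Any Number of Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charging stations that share hidden representations through a graph neural network train personalized models whose losses depend on one another. Li et al. state an $O(1/\sqrt T)$ stationarity rate for each station after $T$ rounds. Their analysis holds the true representations fixed, and it assumes bounded gradients and nearly equal local and aggregated models. A descent analysis of the coupled problem gives only $O(N/T)$ for the worst of $N$ stations. This paper proves the rate $O(\log N/T)$ for each station, with any fixed confidence, on every bounded-degree graph, expanders included. The rate holds down to a floor of optimal order caused by representation errors. It needs neither boundedness assumption, and any number of stations outside the given station's neighborhood may behave arbitrarily. With more local computation and bounded errors, the factor $\log N$ disappears. A lower bound for all randomized methods on every graph shows that the rate in $T$ is optimal and that the constant must grow with the volume of a ball whose radius is the inverse failure probability.

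## I. Introduction

Electric vehicle (EV) charging demand is correlated across nearby stations, but operators are reluctant to pool their records. Personalized federated graph learning [1] lets them exchange hidden representations while each keeps its own model. Since every operator deploys a separate model, a convergence guarantee should apply to each station individually.

### A. Convergence Challenges

*(i) Coupling challenges.* Updating one encoder changes the losses of its neighbors. A station can be kept far from stationarity while the total loss decreases.

*(ii) Estimation challenges.* Shared representations carry errors, which may be biased and correlated.

*(iii) Cybersecurity challenges.* A malicious station can disturb its neighbors indefinitely, and they pass the disturbance on.

### B. Research Gap

For $K$ local steps, initial gap $\Delta$ and $T\ge L^2K^2$, among other conditions, Theorem 1 of [1] states
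$$
\min_\tau\mathbb E\|\nabla f_i(w_i(\tau))\|^2\le\frac{2\Delta}{K\sqrt T}+\frac{\Phi+\Psi+\Gamma}{T},\tag{1}
$$
where $\Phi,\Psi,\Gamma$ do not depend on $T$.

**The first gap: individual guarantees under coupling.** The proof of (1) treats $f_i$ as a fixed function of $w_i$. If the coupling is retained, descent on the total loss bounds the sum of all squared gradients by $O(N/T)$. One station can account for a constant fraction of this sum (Section V-B). *Can each station converge almost as fast as an isolated one, whatever the graph?*

**The second gap: convergence under attack.** Bound (1) assumes that the aggregated model stays within $O(1/\sqrt T)$ of the local one. An attacker tries to violate exactly this condition. *Can the protocol itself confine the effect of attackers?*

**The third gap: optimality.** No lower bound accompanies (1), and its representation error term cannot in fact vanish (Section V-A). *What is the best possible guarantee?*

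### C. Contributions

Let $\rho$ be the strength of the coupling, $\delta$ the root-mean-square gradient error, and $V(r)$ the largest number of stations in a ball of radius $r$.

1. **A per-client rate on every graph.** For bounded degree and fixed $\alpha$, Theorem 1 bounds a station's squared gradient, with probability $1-\alpha$, by
$$O\!\left(\frac{(\rho+L/K)\Delta\log(2N)}{T}+\delta^2\right).$$
Assumptions are needed only at that station and its neighbors. Gradients may be unbounded, and errors are bounded only in mean square.

2. **A round complexity free of the network size.** Theorem 2 removes $\log(2N)$ when errors are bounded and more local computation is allowed.

3. **A lower bound on every graph.** Theorem 3 shows that a small accuracy $\epsilon$ requires $\Omega\big(V(\lfloor1/(16\alpha)\rfloor)(\rho+L/K)\Delta/\epsilon^2\big)$ rounds. It also shows that, under the same assumptions, a guarantee in expectation costs a factor $N$ on binary trees. The failure probability therefore cannot be dropped.

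Section II discusses earlier work, and Section III states the problem. Section IV gives the method, and Section V applies it to three kinds of network. Sections VI and VII discuss limitations and conclude. The formal statements and proofs are in Appendices A and B, and Table I lists the notation.

## II. Related Work

### A. Convergence of Federated Graph Learning

Hidden representation sharing was analyzed by Wu et al. [2]. Other analyses of distributed graph neural networks include [3] and, recently, [4]. These concern stationarity of a single network-wide objective. For an isolated client, the order $L\Delta/(KT)+\delta^2$ is standard for biased gradient descent [5]. The new content here is the coupled case.

### B. Guarantees for Individual Nodes

The closest work is that of Balliu et al. [6], who find locally optimal labelings of bounded-degree graphs in polylogarithmically many rounds. They search exhaustively over finite label sets inside clusters, which a gradient oracle does not permit. Gallay and Slijepčević [7] study local convergence of dissipative systems in Euclidean space through energy fluxes. That viewpoint underlies both bounds below.

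The random levels used here adapt Baker's shifting technique [8] and the distance-discounted maxima of Miller, Peng and Xu [9]. Multiplicative weights are used to turn an average guarantee into one for each client, as in collaborative PAC learning [10], [11].

### C. Byzantine-Robust Federated Learning

Existing guarantees cover clustered clients [12], shared representations [13] and a common model [14], and rely on robust aggregation of comparable messages. A coupled personalized objective need not have such redundancy.

Confining faults to a neighborhood is a goal introduced in self-stabilization [15]. The credit mechanism below combines interference pricing [16] with the energy accounting of passivity control [17]. The lower bound uses hidden random directions as in [18] and splits a chain between two machines as in [19].

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal N_i$, $B(i,r)$ | Neighbors of $i$; ball of radius $r$ in graph distance |
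| $V(r)$, $D$ | $\max_i\lvert B(i,r)\rvert$; $D=V(1)$ |
| $L$, $\rho$ | Smoothness in the client's own model; smoothness of the coupling |
| $\Delta$, $\delta$ | Initial gap per client; gradient error level |
| $K$, $T$, $\ell$ | Local steps; rounds; $\ell=\rho+L/K$ |
| $\alpha$ | Failure probability allowed for each client |

## III. Problem Formulation

### A. Coupled Personalized Objective

The stations, also called clients, are the vertices of a connected graph $G$. A disconnected graph is handled one component at a time. Client $i$ has a model $w_i$, and $y_i=(w_j)_{j\in\mathcal N_i}$ collects its neighbors' models. The objective is
$$
F(W)=\sum_{i=1}^N f_i(w_i,y_i),\qquad \nabla_iF=\nabla_if_i+\sum_{j\in\mathcal N_i}\nabla_if_j,\tag{2}
$$
where $\nabla_i$ is the gradient in $w_i$.

This covers the training objective of [1] when the server's network weights and the aggregation weights are fixed. The loss $f_i$ contains the forecasting loss and the personalization penalty, and $G$ joins two clients if either one's model enters the other's loss. Without coupling, $\nabla_iF$ is the gradient in (1).

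With coupling, the neighbors' terms must be included. For example, $f_1=\frac12(w_1-w_2-1)^2$ and $f_2=\frac12(w_2-w_1-1)^2$ satisfy $\nabla_1f_1+\nabla_2f_2=-2$ everywhere.

### B. Threat Model and Goal

A client is *reliable* if it follows the protocol and satisfies Assumptions 1–3 of Appendix A. All other clients may collude and send arbitrary messages with full knowledge of the past. An honest client whose gradients are corrupted by false representations counts as unreliable. A client is *protected* if it and its neighbors are reliable.

The server is trusted but does not know who is reliable. It must output one configuration $\widehat W$ such that
$$
\Pr\big(\|\nabla_iF(\widehat W)\|>\epsilon\big)\le\alpha\quad\text{for every protected } i.\tag{3}
$$

## IV. Proposed Credit-Based Federated Graph Learning Method

Training consists of $S$ stages of $T_0$ rounds, so $T=ST_0$. Each stage has three parts.

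1. **Level assignment.** The server groups clients by priority and freezes those on the group boundaries.
2. **Local training.** The other clients update their models and pay credit for the effect on their neighbors.
3. **Priority update.** Clients around which much credit was spent gain priority.

Given $\alpha,\chi\in(0,1)$, set
$$
R=\Big\lceil\frac8\alpha\Big\rceil,\quad \Lambda=\max_i\sum_j\chi^{\operatorname{dist}(i,j)-R},\quad S=\Big\lceil\frac{4\log_2(2N)}\alpha\Big\rceil,\quad \bar\delta^2=\frac{8D\delta^2}{\alpha},
$$
$$
\bar c=\Delta+\frac{T_0\bar\delta^2}{\ell},\quad \kappa=\frac{6D^2\Lambda\bar c}{\alpha T_0},\quad \beta=4D\ell,\quad \eta=\frac1{2K\beta},\quad \theta=\sqrt{8\beta\kappa}.
$$

### A. Attention-Based Level Assignment

From priorities $\omega_i>0$ and a fresh uniform $U\in[0,1)$, the server computes
$$
\xi_j=\max_i\omega_i\chi^{\operatorname{dist}(i,j)},\qquad \operatorname{level}(j)=\Big\lfloor\frac{\ln\xi_j}{R\ln(1/\chi)}+U\Big\rfloor.\tag{4}
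$$
A client is *frozen* if some neighbor has a different level. A level may contain arbitrarily many clients, which is why the method also works on expanders.

### B. Credit-Based Local Training

In each round, client $i$ posts *prices* $p_{ij}$, its estimates of $\nabla_jf_i$ for $j\in\mathcal N_i$. It then proposes a move $s_i$ and a flag $a_i\in\{0,1\}$ that signals unfinished local work. Define
$$
\pi_{ij}=\langle p_{ji},s_i\rangle+2\ell\|s_i\|^2,\qquad b_i=\ell\|s_i\|^2+\kappa a_i,
$$
$$
\Pi_i=b_i+\sum_{j\in\mathcal N_i}\pi_{ij},\qquad m_i=\frac1{8\ell}\sum_{j\in\mathcal N_i}\|p_{ij}\|^2.
$$
Client $i$ pays $\pi_{ij}$, which may be negative, to $j$. The fee $b_i$ is destroyed. The reserve $m_i$ covers the most that $i$ can lose through its neighbors' moves. When the server replaces a message, these quantities are recomputed.

Client $i$ is *busy* in a round if it is unfrozen and $\sum_{j\in B(i,2)}b_j\ge\kappa$.

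**Algorithm 1.** Set all $\omega_i=1$. Repeat the following $S$ times.

1. Reset the models to their initial value $W_0$ and all balances to $c_i=\bar c$. Assign levels by (4).
2. For $T_0$ rounds:
   - All clients, frozen or not, post prices. If $m_i>c_i$, the server replaces the prices of $i$ by zero.
   - Unfrozen clients receive $q_i=\sum_{j\in\mathcal N_i}p_{ji}$ and return $(s_i,a_i)$ from Client-Update.
   - If $i$ is frozen or $\Pi_i+m_i>c_i$, the server sets $(s_i,a_i)=(0,0)$.
   - The server sets $w_i\leftarrow w_i+s_i$ and $c_i\leftarrow c_i-\Pi_i+\sum_{j\in\mathcal N_i}\pi_{ji}$.
3. Set $\omega_i\leftarrow(1+x_i)\omega_i$, where $x_i$ is the fraction of this stage's rounds in which $i$ was busy.

Output the configuration at the end of a uniformly random one of the $T$ rounds.

**Client-Update.** Start from $s=0$ and repeat the following $K$ times. Using the estimated gradient, compute
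$$u=\widehat\nabla_if_i(w_i+s,y_i)+q_i+\beta s.$$
If $\|u\|\le\theta$, return $(s,0)$. Otherwise set $s\leftarrow s-\eta u$. If all $K$ repetitions finish, return $(s,1)$.

### C. Robustness Against Cyberattacks

The balance of a reliable client covers the amount by which its loss can still decrease. Such a client therefore passes both checks unless its errors are unusually large. An attacker can make others busy only by spending credit, and it cannot create any. The server never has to identify the attackers.

The restriction to protected clients is necessary. A malicious neighbor $j$ can run the protocol on a different loss, leaving the term $\nabla_if_j$ in (2) unobserved.

## V. Case Studies

The following studies are analytical. They use the results of the appendices.

### A. Fixed Representations

In the setting analyzed in [1], each client is a component with $N=D=1$ and $\rho=0$. For fixed $\alpha$, Theorem 1 gives $O(L\Delta/(KT)+\delta^2)$, where $\delta=\rho_g\delta_H$ in the notation of [1].

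The term $\delta^2$ is necessary. Take $f_i(w;H)=\frac L2(w-\rho_gH/L)^2$ with true representation $H=\pm\delta_H$ and estimate $\widehat H=0$. No method can distinguish the signs, and the two true gradients differ by $2\delta$ everywhere. For one sign, the output has gradient norm at least $\delta$ with probability at least $1/2$.

This example also shows that (1) needs a correction. Started from zero, all models in [1] remain zero, whatever the aggregation weights. The assumptions of [1] hold, but the left side of (1) equals $\delta^2$ for every $T$. In the proof there, the term $6\rho_g^2\delta_H^2/K$ acquires an unjustified factor $\eta_\tau^2$ on substitution into the descent inequality.

### B. Trees and Expanders

Gradient descent can lose the full factor $N$. Take a complete binary tree of depth $h$, and put $\varphi_k=2-2^{1-k}$. The root has zero loss. A client $j$ at depth $k\ge1$ with parent $j'$ has loss $\varphi_k\sin(w_j-w_{j'}/2)$. Each leaf also has the term $\varphi_{h+1}\psi(2-w_j)$, where
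$$
\psi(t)=\int_0^t\min\{1,\max\{s,0\}\}\,ds.\tag{5}
$$
Here $L,\rho,\Delta$ are absolute constants.

If $w_j=2^{-k}t$ at every depth $k$ and $t\le2^h$, then $\nabla_jF=\varphi_k-\varphi_{k+1}=-2^{-k}$. A gradient step therefore only increases $t$ by the step size. Starting from zero with step sizes at most one, the root's gradient has norm one for more than $N/2$ iterations.

Cutting the graph into small pieces does not solve the general problem. On an expander, every such partition places a constant fraction of the clients on a boundary. Theorem 1 applies nevertheless.

Suppose $V(r)=e^{\Theta(r)}$ for $r\le R$ and $\delta=0$. Then Theorems 2 and 3 determine the number of rounds, for small $\epsilon$ and unrestricted local computation, as
$$e^{\Theta(1/\alpha)}\,\rho\Delta/\epsilon^2.$$

### C. Distance-Threshold Graphs

The spatial graph of [1] joins stations in the plane that lie within a threshold distance, taken here to be one. For this graph a single stage suffices.

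Use as levels the cells of a uniformly shifted square grid of side $2R$. A client is frozen with probability at most $2/R$. A square of side $1/2$ is a clique, so a cell has at most $16DR^2$ clients. Take $T_0=T$ and $\kappa=32DR^2\bar c/T$. By (7), each cell has total fee below $\kappa$ in at least half of the rounds. Let each cell output its models from a uniformly random such round.

For an unfrozen $i$, every unfrozen client in $B(i,2)$ lies in its cell. Hence (11) applies to the assembled output. The restricted choice of round at most doubles the error probabilities in Step 5 of Appendix A. Thus (3) holds with
$$\epsilon^2=O\big(D^3\alpha^{-2}(\ell\Delta/T+\bar\delta^2)\big).$$
For $\delta=0$, bounded $D$ and $V(r)=\Theta(r^2)$, this matches Theorem 3 up to a constant.

## VI. Discussion

For bounded degree and fixed $\alpha$, Theorem 1 is optimal in $T,K,L,\rho,\Delta$ up to $\log(2N)$ in the range of Theorem 3, and its floor has the optimal order in $\delta$. Three questions remain open:

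- whether the logarithm is necessary when $K$ is small;
- how to close the polynomial gap between the upper and lower volume factors on general graphs;
- whether the floor must contain a volume factor.

The guarantees concern Algorithm 1, which differs from the algorithm of [1] and needs known bounds on $L,\rho,\Delta,\delta$. They do not cover jointly trained server weights or time-varying aggregation weights. As in [1], smoothness is assumed, so ReLU units and the quantile loss must be smoothed. The constants are large, and no experiments are reported.

## VII. Conclusions

On every bounded-degree graph, each protected station can reach stationarity at rate $O(\log N/T)$ with fixed confidence, down to the floor set by representation errors. Attackers elsewhere do not affect this bound. The cost of higher confidence is governed by the growth of balls in the graph.

## Appendix A. Convergence Analysis

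The following assumptions apply to reliable clients only, with $L,\Delta>0$.

**Assumption 1 (Smoothness).** The loss $f_i$ is continuously differentiable, and
$$f_i(w+s,y)\le f_i(w,y)+\langle\nabla_if_i(w,y),s\rangle+\tfrac L2\|s\|^2.$$
Moreover, $\nabla_if_i$ is $\rho$-Lipschitz in $y$, and $\nabla_yf_i$ is $\rho$-Lipschitz in $(w,y)$.

**Assumption 2 (Initial gap).** $f_i(W_0)-\inf f_i\le\Delta$.

**Assumption 3 (Representation error).** In each round, all estimates of $(\nabla_if_i,\nabla_yf_i)$ computed by client $i$ have error norm at most $e_i$, where $\mathbb E e_i^2\le\delta^2$.

In [1], one has $e_i=\rho_g\|\widehat H_i-H_i\|$. No independence or unbiasedness is assumed.

**Theorem 1.** *For every graph, every $T_0\ge1$ and every behavior of the unreliable clients, Algorithm 1 satisfies (3) with*
$$
\epsilon^2=\frac{900D^4\Lambda}{\alpha}\left(\frac{(\rho+L/K)\Delta}{T}\Big\lceil\frac{4\log_2(2N)}{\alpha}\Big\rceil+\frac{8D\delta^2}{\alpha}\right).\tag{6}
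$$
*The choice $\chi=(2V(R))^{-1/R}$ gives $\Lambda\le4V(R)^2\le4D^{2R}$.*

*Proof.* Steps 1 and 2 hold for arbitrary messages from all clients.

**Step 1: Credit stays within a level.** Completing the square gives $\sum_j\pi_{ji}\ge-m_i$. After the two checks, $\Pi_i+m_i\le c_i$. Hence balances remain nonnegative.

A frozen client has $\pi_{ij}=b_i=0$, and an unfrozen client pays only clients of its own level. For the set $\mathcal C$ of clients at any one level, summing over a stage therefore gives
$$
\sum_{\text{rounds}}\ \sum_{j\in\mathcal C}b_j\le\bar c\,|\mathcal C|.\tag{7}
$$

**Step 2: No client is often busy.** Two unfrozen clients within distance two have the same level. Since $V(2)\le D^2$, (7) implies
$$\kappa T_0\sum_{i\in\mathcal C}x_i\le D^2\bar c\,|\mathcal C|.$$
For $i,j\in\mathcal C$, (4) gives $\omega_i\le\xi_i\le\chi^{-R}\xi_j$. By the choice of $\kappa$,
$$
\sum_{i\in\mathcal C}\omega_ix_i\le\frac{\alpha}{6\Lambda}|\mathcal C|\max_{i\in\mathcal C}\omega_i\le\frac{\alpha}{6\Lambda}\chi^{-R}\sum_{j\in\mathcal C}\xi_j.
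$$
Bounding the maximum in (4) by a sum gives $\chi^{-R}\sum_j\xi_j\le\Lambda\sum_i\omega_i$. Summing over the levels yields
$$\sum_i\omega_ix_i\le\frac\alpha6\sum_i\omega_i.$$

The final total priority is thus at most $Ne^{S\alpha/6}$. As $1+x\ge2^x$ on $[0,1]$, every client satisfies
$$
\frac1S\sum_{\text{stages}}x_i\le\frac{\log_2N}{S}+\frac{\alpha}{6\ln2}\le\frac\alpha2.\tag{8}
$$

**Step 3: Accurate clients pass both checks.** Call a reliable client *accurate* in a stage if its values $e_i^2$ sum to at most $T_0\bar\delta^2$ over that stage. Fix a round and let
$$\phi(s)=f_i(w_i+s,y_i)+\langle q_i,s\rangle+\tfrac\beta2\|s\|^2.$$
Since $L+\beta\le1/\eta$ and $\|u-\nabla\phi(s)\|\le e_i$, each local step satisfies
$$
\phi(s-\eta u)-\phi(s)\le-\tfrac\eta2\|u\|^2+\eta e_i\|u\|\le-\tfrac\eta4\|u\|^2+\eta e_i^2.
$$
If $a_i=1$, there were $K$ steps with $\|u\|>\theta$, and $K\eta\theta^2/4=\kappa$. In either case,
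$$\phi(s_i)\le\phi(0)-\kappa a_i+\frac{e_i^2}{8\ell}.$$
Using $\beta/2\ge2\ell|\mathcal N_i|+2\ell$, we obtain
$$
f_i(w_i+s_i,y_i)-f_i(w_i,y_i)\le-\Pi_i-\ell\|s_i\|^2+\frac{e_i^2}{8\ell}.
$$
This also holds for $(s_i,a_i)=(0,0)$.

Let $p_i=(p_{ij})_j$ be the prices as posted. For any displacement $z$ of the neighbors, Assumptions 1 and 3 and $\rho\le\ell$ give
$$
\begin{aligned}
f_i(w_i+s_i,y_i+z)-f_i(w_i+s_i,y_i)&\le\langle p_i,z\rangle+(e_i+\rho\|s_i\|)\|z\|+\tfrac\rho2\|z\|^2\\
&\le\langle p_i,z\rangle+2\ell\|z\|^2+\tfrac\ell2\|s_i\|^2+\frac{e_i^2}{4\ell}.
\end{aligned}
$$
Adding the two bounds gives
$$
f_i(w_i+s_i,y_i+z)-f_i(w_i,y_i)\le-\Pi_i+\langle p_i,z\rangle+2\ell\|z\|^2+\frac{e_i^2}{\ell}.\tag{9}
$$

We show by induction that an accurate client begins each round with
$$
c_i\ge f_i(W)-\inf f_i+\frac1\ell\Big(T_0\bar\delta^2-\sum_{\text{earlier rounds of the stage}}e_i^2\Big).\tag{10}
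$$
Assumption 2 gives the first round. Given (10), accuracy implies $c_i\ge f_i(W)-\inf f_i+e_i^2/\ell$.

Take $z=-p_i/(4\ell)$ in (9). Its left side is at least $\inf f_i-f_i(W)$, so $\Pi_i+m_i\le c_i$. Applied to the zero move, this shows that the prices are accepted. Applied to the proposed move, it shows that the move is accepted.

Finally, for the actual displacement $z$, we have $\langle p_i,z\rangle+2\ell\|z\|^2=\sum_j\pi_{ji}$. Thus (9) carries (10) to the next round.

**Step 4: Small fees imply a small gradient.** Suppose that $i$ is neither frozen nor busy. Suppose also that every $j\in B(i,1)$ is accurate in the stage and has $e_j\le\bar\delta$ in the round. Then $a_i=0$, so the last vector $u$ of client $i$ was computed at $s_i$ and has norm at most $\theta$. Moreover,
$$\sigma^2:=\sum_{j\in B(i,2)}\|s_j\|^2<\kappa/\ell.$$

Let $W^+$ be the configuration after the round. Each of the at most $D$ terms of $\nabla_iF(W^+)$ in (2) differs from its estimate in $u-\beta s_i$ by at most $\bar\delta+\rho\sigma$. Hence
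$$
\|\nabla_iF(W^+)\|\le\theta+5D\ell\sigma+D\bar\delta\le11D\sqrt{\ell\kappa}+D\bar\delta.\tag{11}
$$
By Cauchy–Schwarz, the square is at most $122D^2(\ell\kappa+\bar\delta^2)$. Since $\ell\kappa=6D^2\Lambda(\ell\Delta/T_0+\bar\delta^2)/\alpha$ and $\Lambda\ge1$, this is at most (6).

**Step 5: The failure probability.** Fix a protected client $i$. The conditions of Step 4 can fail at the output round in three ways.

- The client is frozen. The arguments of the floor in (4) differ by at most $1/R$ between neighbors, so this has probability at most $2/R\le\alpha/4$.
- The client is busy. By (8), this has probability at most $\alpha/2$.
- Some $j\in B(i,1)$ is inaccurate or has $e_j>\bar\delta$. The output round is independent of the run, so Markov's inequality bounds each of these at most $2D$ events by $\alpha/(8D)$. They have probability zero if $\delta=0$.

The total is at most $\alpha$.

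It remains to bound $\Lambda$. At most $V(R)^{k+1}$ clients lie at distance in $[kR,(k+1)R)$ from a given client. For the stated $\chi$,
$$\Lambda\le\sum_{k\ge0}V(R)^{k+1}(2V(R))^{1-k}=4V(R)^2.\qquad\blacksquare$$

**Theorem 2.** *Suppose every gradient error at a reliable client is at most $\delta$. There is a method with $T$ rounds and at most $(K+1)2^{V(3T)}$ gradient evaluations per client per round that satisfies (3) with*
$$\epsilon^2=\frac{900D^4\Lambda}{\alpha}\Big(\frac{\ell\Delta}{T}+\delta^2\Big).$$
*For bounded degree and the choice of $\chi$ in Theorem 1, both the accuracy and the work per client are bounded independently of $N$.*

*Proof.* Put $T_0=T$ and $\bar\delta=\delta$. The server runs one stage for every possible frozen set simultaneously. Identical requests to a client in a round are sent once, and the answer is recorded and reused.

Given the recorded answers, a client's accepted prices depend on the models and balances within distance one. Its accepted move depends on those within distance two and on whether it is frozen. Its new balance depends on those within distance three and on which clients within distance one are frozen. By induction, the requests to $i$ in round $\tau$ are determined by the restriction of the frozen set to $B(i,3\tau)$. There are therefore at most $2^{V(3T)}$ price requests and as many move requests.

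After $T$ rounds, the server can reproduce a stage for any frozen set from its records. It executes all $S$ stages of Algorithm 1 in this way, without further communication. Every reliable client is accurate in every reproduced stage, with $e_i=\delta$. The proof of Theorem 1 applies, and the third kind of failure in Step 5 does not occur. $\blacksquare$

## Appendix B. Lower Bound

Consider any randomized method that knows $G$ and the problem constants. In each round, each client makes up to $K$ adaptive queries, at arbitrary points, for the exact value and gradient of its own loss. All information is shared between rounds, and all clients are honest. A round of Algorithm 1 counts as two such rounds. The method must work in every dimension for all losses satisfying Assumptions 1 and 2.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $0<\rho\le L$ and $N\ge2$.*

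*(a) Let $G$ be any connected graph, $\alpha\le1/16$, $r=\lfloor1/(16\alpha)\rfloor$ and $0<\epsilon\le c\alpha\sqrt{\rho\Delta}$. Guarantee (3) requires $T\ge cV(r)\ell\Delta/\epsilon^2$.*

*(b) Let $G$ be a complete binary tree and $0<\epsilon\le c\sqrt{\rho\Delta}$. The guarantee $\max_i\mathbb E\|\nabla_iF(\widehat W)\|\le\epsilon$ requires $T\ge cN\ell\Delta/\epsilon^2$.*

*Proof.* The construction forces the clients of a tree to transfer their initial gaps to the root, where they activate one long hidden problem. Auxiliary notation is local to this proof, and $O(\cdot)$ hides absolute constants.

**Step 1: A hidden problem.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/4]$ and zero on $[1/3,\infty)$. For $n\ge1$, put
$$Z=1+\|\zeta'\|_\infty,\qquad\gamma=\frac1{10Z},\qquad\nu=\frac{\gamma}{4\sqrt n},\qquad\Omega=4(Z+1)\sqrt n.$$
Let $u_1,\dots,u_n\in\mathbb R^d$ be orthonormal. Write $X_l=\langle u_l,X\rangle$ and $u_A=\sum_{l\in A}u_l$. For $A\subsetneq[n]$, let $k(A)$ be the least index outside $A$. With $\psi$ from (5), define
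$$
Q(X)=\zeta\Big(\frac{\|X\|}{\Omega}\Big)\sum_{l=1}^n\tfrac12\psi\big(2(X_l-\nu)\big),\qquad g_A(X)=\gamma X_{k(A)}\,\zeta(\|X-u_A\|).
$$

The sum in $Q$ lies in $[0,\sqrt n\|X\|]$. Its gradient is $2$-Lipschitz and has norm at most $\sqrt n$. Hence $0\le Q\le\Omega\sqrt n$ and $\|\nabla Q\|\le Z\sqrt n$, and $\nabla Q$ is $O(1)$-Lipschitz. The functions $g_A$ have disjoint supports, satisfy $|g_A|\le1$ and $\|\nabla g_A\|\le1/10$, and have $O(1)$-Lipschitz gradients.

Set $h(X)=\frac12\|X\|^2-Q(X)-\sum_Ag_A(X)$. We claim that
$$
\|\nabla h(X)\|\ge\gamma/2\quad\text{if }\|X\|\ge\Omega/4\text{ or }X_n\le1/2.\tag{12}
$$
If $\|X\|\ge\Omega/4$, the norm is at least $\sqrt n-1/10$.

Otherwise the cutoff in $Q$ equals one near $X$. We have $|t-\psi'(2t)|=\operatorname{dist}(t,\{0,1\})$, and the shift by $\nu$ changes each coordinate of $\nabla Q$ by at most $2\nu$. Therefore
$$\|X-\nabla Q(X)\|\ge\min_{A\subseteq[n]}\|X-u_A\|-\gamma/2.$$
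If the minimum is at least $1/4$, then $\|\nabla h\|\ge1/4-1/20-1/10\ge\gamma$.

In the remaining case, $\|X-u_A\|<1/4$ for some $A$, and $A\ne[n]$ because $X_n\le1/2$. For $k=k(A)$ we have $X_k-\psi'(2X_k)=-|X_k|$. Thus $\langle\nabla h,u_k\rangle\le2\nu-\gamma\le-\gamma/2$, which proves (12).

**Step 2: The losses.** In (a), let $\mathcal T$ be a breadth-first tree of a largest ball of radius $r$, and put $r_j=r$. In (b), let $\mathcal T=G$ and $r_j=2(1+\operatorname{height}(j))^2$.

Write $o$ for the root, $j'$ for the parent of $j$, $n_j$ for the size of the subtree at $j$, and $v=|\mathcal T|$. On any path to the root, the values $1/r_j$ at non-root vertices sum to at most one. Set
$$\lambda_j=4\sqrt{\Delta n_jr_j/\rho},$$
so that $\lambda_{j'}\ge\lambda_j$.

In (a), $\sum_jn_j\le2rv$, and Cauchy–Schwarz gives $\sum_j\lambda_j\le6rv\sqrt{\Delta/\rho}$. In (b), at most $v2^{-k}$ vertices have height $k$, each with $n_j\le2^{k+1}$, so $\sum_j\lambda_j=O(v\sqrt{\Delta/\rho})$. For small $c$, both cases give
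$$
\epsilon\sum_j\lambda_j\le v\Delta/64.\tag{13}
$$

Choose small absolute constants $c_1$, then $c_2$, then $c$. In *Case I*, $L/K\ge\rho$, put $\mu=c_1L$. In *Case II*, $L/K<\rho$, put $\mu=c_1\rho$. Let
$$\lambda=\frac{16\epsilon}{\gamma\mu},\qquad n=\Big\lfloor\frac{c_2\mu v\Delta}{\epsilon^2}\Big\rfloor.$$

Each $j\in\mathcal T$ owns a scalar $z_j=\lambda_jt_j$. The root also owns a vector $x=\lambda X\in\mathbb R^d$. Start from $W_0=0$, give zero loss to clients outside $\mathcal T$, and define
$$
f_j=\Delta\psi(1-t_j)+\frac{\Delta n_j}{r_j}\psi\big(r_j(t_j-t_{j'})\big)\qquad(j\ne o),
$$
$$
f_o=\Delta\psi(1-t_o)+\mu\lambda^2\Big[\tfrac12\|X\|^2+\zeta(\tfrac12-t_o)\big(\Omega\sqrt n-Q(X)\big)\Big].
$$
Finally, add the terms $-\mu\lambda^2g_A(X)$. In Case I, the root holds all of them. In Case II, the root holds those with odd $k(A)$, and one fixed child holds those with even $k(A)$.

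We verify the assumptions in the variables $(z,x)$. The $\psi$ terms displayed in each loss have a $\rho/4$-Lipschitz gradient by the choice of $\lambda_j$. Put
$$J=\mu\lambda^2\Omega\sqrt n=O(c_2v\Delta).$$
Since $\lambda_o^2\ge16v\Delta/\rho$, the second term of $f_o$ has, almost everywhere, second derivatives bounded by

- $O(\mu)$ in $(x,x)$;
- $O(J/\lambda_o^2)=O(c_2\rho)$ in $(z_o,z_o)$;
- $O(\sqrt{\mu J}/\lambda_o)=O(\sqrt{c_2\mu\rho})$ in $(x,z_o)$.

The $g_A$ terms add $O(\mu)$. The root's loss depends only on its own variables, so Assumption 1 holds for small $c_1,c_2$.

For small $c$, we have $\mu\lambda^2\le\Delta/2$. Each loss in $\mathcal T$ then starts at $\Delta/2$ and is at least $-\Delta/2$, which gives Assumption 2. We also take $c_2$ small enough that $ZJ\le v\Delta/16$.

**Step 3: The hidden problem must be activated.** Let $\mathcal T'\subseteq\mathcal T$ be closed under taking parents, with $|\mathcal T'|\ge v/2$. We claim that
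$$
t_o<\tfrac14\quad\Longrightarrow\quad\sum_{j\in\mathcal T'}\lambda_j\|\nabla_jF\|\ge v\Delta/16.\tag{14}
$$
Put $\phi_j=\psi'(1-t_j)\in[0,1]$. For $j\ne o$, put
$$I_j=\psi'\big(r_j(t_j-t_{j'})\big)(\phi_{j'}-\phi_j).$$
If $t_j\le t_{j'}$, then $I_j=0$ and $\phi_{j'}\le\phi_j$. Otherwise $0\le\phi_{j'}-\phi_j\le t_j-t_{j'}$. Since $a\min\{r_ja,1\}\ge a-1/(4r_j)$ for $a\ge0$, in both cases
$$I_j\ge\max\Big\{0,\ \phi_{j'}-\phi_j-\frac1{4r_j}\Big\}.$$

In the following derivative, edges leaving $\mathcal T'$ contribute nonnegative terms, which we drop:
$$
\sum_{j\in\mathcal T'}\lambda_j\|\nabla_jF\|\ge-\sum_{j\in\mathcal T'}\phi_j\frac{\partial F}{\partial t_j}\ge\Delta\sum_{j\in\mathcal T'}\phi_j^2+\Delta\sum_{j\in\mathcal T'\setminus\{o\}}n_jI_j-\frac{v\Delta}{16}.
$$
As $I_j\ge0$, we may replace $n_j$ by the subtree size within $\mathcal T'$. The resulting sum is a sum over the paths from vertices of $\mathcal T'$ to the root, and it telescopes along each path. The right side is therefore at least
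$$\Delta\sum_{j\in\mathcal T'}\big(\phi_j^2+\phi_o-\phi_j-\tfrac14\big)-\frac{v\Delta}{16}.$$
If $t_o<1/4$, then $\phi_o>3/4$ and each summand is at least $1/4$. This proves (14).

A method with either guarantee must consequently output $t_o\ge1/4$ with probability at least $3/4$.

In (a), call $j$ *bad* if $\|\nabla_jF(\widehat W)\|>\epsilon$. Then
$$\mathbb E\sum_{j\text{ bad}}n_j\le2\alpha rv\le v/8.$$
With probability at least $3/4$, deleting the subtrees of all bad vertices leaves a set $\mathcal T'$ of size at least $v/2$. On that event, (13) and (14) force $t_o\ge1/4$.

In (b), take $\mathcal T'=\mathcal T$ and apply Markov's inequality to the sum in (14), using (13).

**Step 4: The hidden problem cannot be solved in time.** Suppose $T<cv\ell\Delta/\epsilon^2$. For small $c$, this gives $KT\le n-1$ in Case I and $2T\le n-1$ in Case II. Draw the orthonormal vectors uniformly at random.

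For $m<n$, define the *$m$-truncation* of a loss by retaining only the terms $l\le m$ in $Q$ and the functions $g_A$ with $A\subseteq[m]$. It depends on $u_1,\dots,u_m$, and on $u_{m+1}$ only through $g_{[m]}$. It agrees with the true loss near any point at which
$$
\|X\|>\Omega\quad\text{or}\quad|X_l|<\nu\ \text{ for all }l>m.\tag{15}
$$

Consider a modified run in which queries are answered using truncations.

- In Case I, use $m=q-1$ for the root's $q$-th query.
- In Case II, in round $\tau=1,\dots,T$, use $m=2\tau-1$ for the root and $m=2\tau$ for the chosen child. Neither client holds the function $g_{[m]}$ for its value of $m$.

No other loss depends on the hidden vectors. Assign $m=n-1$ to the output. By induction, each of these query points, and the output, is a function of the method's random seed and $u_1,\dots,u_m$.

Conditionally on those variables, $\mathbb E X_l^2\le\|X\|^2/(d-n)$ for $l>m$. By Markov's inequality and a union bound, (15) fails somewhere with probability at most
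$$\frac{(2KT+1)\,n\,\Omega^2}{\nu^2(d-n)},$$
which is at most $1/4$ for large $d$. If (15) never fails, the modified and true runs coincide, and (12) applies to the output.

By Step 3, with probability at least $1/2$ this happens together with $t_o\ge1/4$. On that event,
$$\|\nabla_oF(\widehat W)\|\ge\mu\lambda\|\nabla h(X)\|\ge8\epsilon.$$
By averaging, the same probability bound holds for some fixed choice of the hidden vectors. This contradicts the guarantee in both (a) and (b). $\blacksquare$
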